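# One Step Beyond the Easy Cases: Lower Bounds for Distance Preservation Games on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a graphical distance preservation game, agents occupy vertices of a graph and have ideal distances from one another. Deligkas, Eiben, Goldsmith, Knop, and Schierreich found several classes of preferences for which stability is tractable. We study how far these classes extend.

For envy-freeness, their in-star result generalizes to all games in which boundedly many agents are cared about. In contrast, one arc added to an out-star can make the problem NP-complete, and the problem is NP-complete for disjoint arcs. This yields two complexity dichotomies.

For jump and swap stability, we prove the conjectured NP-completeness, already on paths and when deleting one arc makes the preferences acyclic. Changing one ideal distance of a symmetric game makes jump stability NP-complete and can destroy swap stability.

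Finally, we answer their questions on "at least" distances: on paths, each of the three notions can be unattainable, and each is NP-complete to decide. For "at most" distances, swap stability is NP-complete on cycles; existence on paths remains open.

## 1 Introduction

Suppose that you have just assigned the offices along the corridor of your department. Everybody told you how far they want to be from certain colleagues, and you were lucky: people had wishes only about their seniors. So you let them choose in order of seniority. Now nobody wants an empty office, and no two people want to trade. Then the head of the department mentions one wish of her own. How much harm can a single wish do?

Such questions are captured by the *graphical distance preservation games* of Deligkas et al. [8]. Agents are allocated to distinct vertices of a graph, and each pays for the deviations from its ideal distances. An allocation is *envy-free* if no agent gains from a swap, *swap stable* if no swap benefits both participants, and *jump stable* if no agent gains by moving to an empty vertex.

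Deligkas et al. describe who cares about whom by a directed *preference graph*. They decide envy-freeness in polynomial time when this graph is an in-star or an out-star, or has boundedly many non-isolated vertices. They also show that symmetric and acyclic preferences always admit jump stable and swap stable allocations, and they conjecture that both existence problems are NP-complete in general. Lastly, they propose one-sided variants, in which agents want to be *at least* or *at most* a given distance away. They ask whether "at least" distances make envy-freeness easier, and whether the two variants guarantee jump and swap stability on paths.

### 1.1 Our Contribution

We examine each tractable class of preferences from [8]. Call an agent *watched* if some other agent cares about it.

| Tractable in [8] | This paper |
|---|---|
| Envy-freeness: in-star, or boundedly many non-isolated agents (Theorems 12, 14) | Extends to boundedly many watched agents (Theorem 1) |
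| Envy-freeness: out-star (Theorem 13) | NP-complete with one more arc, entering the center (Theorem 2) |
| Jump and swap stability: acyclic (Theorem 16) | Both NP-complete with one more arc, on paths (Theorems 5, 6) |
| Jump and swap stability: symmetric (Theorem 15) | With one ideal distance changed, jump stability is NP-complete (Theorem 7) and swap stability can fail (Proposition 1) |

Envy-freeness is also NP-complete when the preference graph consists of disjoint arcs (Theorem 3). Together with the first two rows, this classifies all subgraph-closed restrictions on the underlying undirected preference graph (Corollary 1). It also classifies all combinations of bounds on the degrees and on the numbers of caring and watched agents (Corollary 2).

Under "at least" distances, all three notions are NP-complete on paths (Theorems 4, 5, 8). For envy-freeness, this holds even with symmetric preferences. Every sufficiently long path carries explicit games without jump stable and without swap stable allocations (Corollary 3).

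We do not settle existence for "at most" distances on paths. We do show that swap stability is NP-complete in that variant once the path is closed into a cycle (Theorem 9).

### 1.2 Related Work

Distance preservation games originate with Aziz et al. [2], who place agents in the unit interval. They prove that jump stability is NP-complete there. Their reduction uses binary-encoded numbers, so it does not carry over to a path whose vertices are listed explicitly.

In *seat arrangement* [5], agents care only about their neighbors. Envy-freeness and swap stability are NP-hard on paths in that model [4, 7]. We borrow two ideas from this literature. One is the standard encoding of a Hamiltonian path as a row of seats. The other comes from a round-table example of Berriaud et al. [4]: one agent chases another, who flees, and a crowd is willing to trade with both. We use such a chase to force other agents to solve a hard problem.

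In *topological distance games*, Bullinger and Suksompong [6] guarantee jump stability on paths when every agent has at most two friends and is neutral toward the others. This is the closest positive result to the "at most" question.

Two further ingredients are not ours. Theorem 1 adapts the envy-free house allocation algorithm of Gan et al. [9]. Theorem 5 passes through *majority 2-colorings* of digraphs [11], whose existence is NP-complete to decide [1, 3]. As in the Max-Cut reduction of [2], the two ends of the line serve as the two colors.

## 2 The Model

We write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$.

A *game* consists of a set $A$ of agents and a connected simple graph $G=(V,E)$ with $|V|\ge|A|$, called the *topology*. Each agent $a$ has a *relationship set* $M_a\subseteq A\setminus\{a\}$ and a positive integer *ideal distance* $d_a(b)$ for each $b\in M_a$. The *preference graph* has an arc $(a,b)$ whenever $b\in M_a$.

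An agent is *caring* if it has an outgoing arc and *indifferent* otherwise. It is *watched* if it has an incoming arc. Preferences are *symmetric* if every arc has a reverse arc with the same ideal distance. A game is *full* if $|A|=|V|$.

An *allocation* is an injection $\pi\colon A\to V$. The cost of $a$ has one term for each $b\in M_a$. With $\delta=\operatorname{dist}_G(\pi(a),\pi(b))$, this term is

- $|d_a(b)-\delta|$ under *exact* distances,
- $(d_a(b)-\delta)^+$ under *"at least"* distances, and
- $(\delta-d_a(b))^+$ under *"at most"* distances.

Distances are exact unless stated otherwise. An agent *gains* from a change if its cost strictly decreases.

**Definition 1.** Agent $a$ *envies* $b$ if $a$ gains when the two exchange vertices. An allocation is *envy-free* if nobody envies anybody, and *swap stable* if no two agents envy each other. It is *jump stable* if no agent gains by moving to an empty vertex.

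A swap preserves the distance between its two participants, a fact we use throughout. All three notions can be verified in polynomial time, so our NP-completeness proofs address only hardness. The source problems of our reductions are classical; see [10].

## 3 Envy-Freeness

### 3.1 Restricted Preferences

We begin with the positive result. What makes in-stars easy is that few agents are watched. Once those agents are placed, the others face a house allocation problem.

**Theorem 1.** *For games with $k$ watched agents, the existence of an envy-free allocation can be decided in time $|V|^k$ times a polynomial in the input size. This holds for all three types of distances.*

*Proof.* Let $W$ be the set of watched agents and $U=A\setminus W$. We try every placement of $W$ and ask whether it extends to an envy-free allocation, which we call a *solution*.

Fix a placement. Since all relationship sets are contained in $W$, the possible types of envy are handled as follows.

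1. Envy within $W$ depends only on the placement. If it occurs, we reject the placement.
2. Whether $a\in W$ envies an agent of $U$ located at $v$ depends only on $a$ and $v$. Let $X$ be the set of free vertices at which no such envy would occur.
3. Whether $a\in U$ envies somebody in $W$ depends only on $a$ and its vertex. Call a vertex *admissible* for $a$ if $a$ would have no such envy there.
4. The cost $c_a(v)$ of $a\in U$ at $v$ does not depend on the rest of $U$. Thus $a$ envies $b\in U$ exactly if $c_a(\pi(b))<c_a(\pi(a))$.

We shrink $X$ while maintaining that every solution places $U$ inside $X$. If $|X|<|U|$, we reject the placement. Otherwise, let $B_a$ be the set of minimizers of $c_a$ over $X$, and let $N(a)$ consist of the vertices of $B_a$ admissible for $a$. If the agents of $U$ can be matched to distinct vertices of their sets $N(a)$, the matching is a solution.

If they cannot, there is an inclusion-minimal $S\subseteq U$ with $|N(S)|<|S|$, where $N(S)=\bigcup_{a\in S}N(a)$. Such a set can be found in polynomial time [9, Lemma 2.1].

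**Claim 1.** *No solution uses a vertex of $\bigcup_{a\in S}B_a$.*

*Proof.* Let $\pi$ be a solution, and let $S'$ consist of those $a\in S$ for which $B_a$ contains an occupied vertex. Suppose that $S'\ne\emptyset$. Envy-freeness gives $\pi(a)\in N(a)$ for every $a\in S'$. These $|S'|$ vertices are occupied, so none belongs to $N(S\setminus S')$. Hence
$$|N(S\setminus S')|\le |N(S)|-|S'|<|S\setminus S'|,$$
contradicting the minimality of $S$. ◀

We delete this nonempty set from $X$ and repeat. There are at most $|V|$ deletions. ∎

Removing $k$ from the exponent would imply FPT = W[1], since with exact distances the problem is W[1]-hard even for the larger parameter "number of non-isolated agents" [8, Theorem 14].

One might expect a matching algorithm for few *caring* agents, generalizing the out-star case. However, two caring agents already give hardness.

**Theorem 2.** *It is NP-complete to decide whether a game admits an envy-free allocation, even if the topology has diameter two and the preference graph is an out-star together with one arc from a new agent to its center.*

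*Proof.* We reduce from Exact Cover by 3-Sets. Given a set $X$ of $3q$ elements and a family $\mathcal S$ of triples, the question is whether $q$ of the triples cover $X$. Let $\mathcal S'$ consist of $\mathcal S$ and all two-element subsets of $X$, and put $m=9q+|\mathcal S'|$.

The topology contains $X$ as an independent set. It also contains an $m\times m$ array of *cells*, two of which are adjacent if they share a row or a column. We connect the two parts as follows.

- Each $S\in\mathcal S'$ receives its own cell $y_S$ in the first column, which is joined to the elements of $S$.
- Each $x\in X$ receives three private columns other than the first. We join $x$ to the whole of one of them, and to enough cells of the other two to make its degree exactly $3m$. This is possible because $x$ has at most $m$ neighbors in the first column.

Every cell has at most three neighbors in $X$, and exactly three only if it is $y_S$ for some $S\in\mathcal S$. Thus cells have degree at most $2m+1$. The diameter is two, since any two cells are within distance two, every element has a neighbor in every row, and any two elements have a common neighbor.

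The game is full. Its agents are $h$, $u$, a set of $q-1$ *rivals*, and as many *friends* as needed. Agent $h$ wants distance one from each friend and distance two from each rival. Agent $u$ wants distance one from $h$. All others are indifferent.

Define the *score* of $h$ as the number of adjacent friends minus the number of adjacent rivals. The cost of $h$ is the total number of friends minus the score.

Suppose that an exact cover exists. Place $u$ and the rivals on its $q$ cells, and place $h$ on an element adjacent to $u$. Then $u$ has cost zero and $h$ has score $3m-1$. A swap to a cell gives score at most $2m+1\le 3m-1$. A swap to another element leaves all cells untouched, and that element is adjacent to $u$ or to a rival. It therefore gives score at most $3m-1$. Hence the allocation is envy-free.

Conversely, let $\pi$ be envy-free. Since the game is full, $u$ is adjacent to $h$. Moreover, $h$ is on an element. Otherwise its score is at most $2m+1$, whereas a swap to any element gives at least $3m-1-2(q-1)>2m+1$.

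The score of $h$ is therefore at most $3m-1$. If some other element had only friends as neighbors, swapping to it would give score $3m$. So every element is adjacent to $u$ or to a rival. These $q$ agents thus occupy the cells of $q$ triples that cover $X$. ∎

Many watched agents also cause hardness when each agent takes part in just one relationship.

**Theorem 3.** *It is NP-complete to decide whether a game admits an envy-free allocation, even if the preference graph consists of vertex-disjoint arcs and the topology is a caterpillar.*

*Proof.* We reduce from the strongly NP-complete problem Numerical Matching with Target Sums. Given positive integers $x_i,y_i,b_i$ for $i\in[m]$, it asks for permutations $\sigma,\tau$ with $x_{\sigma(i)}+y_{\tau(i)}=b_i$ for all $i$. We may assume that $\sum b_i=\sum x_i+\sum y_i$. Let $Z$ be the largest input number and $K=2Z+2$.

Take the path $\ell_K,\dots,\ell_1,r_1,\dots,r_K$. For each $i$, attach a new leaf to $\ell_{x_i}$ and a new leaf to $r_{y_i}$. The edge $\ell_1r_1$ splits this tree into a left and a right side. Give $\ell_j$ and $r_j$ *height* $j$, and give their attached leaves height $j+1$. Vertices of heights $j,j'$ are at distance $j+j'-1$ if they lie on opposite sides, and at a smaller distance otherwise.

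The game is full and consists of $K+m$ disjoint pairs of agents, each joined by one arc. There are $K$ *long* pairs with ideal distance $K$, and $m$ *short* pairs with ideal distances $b_i+1\le K$.

Every vertex has another vertex at each distance in $[K]$. An agent with positive cost can therefore reach cost zero by a swap. So an allocation is envy-free exactly if all costs are zero.

Given a numerical matching, place the long pairs on $\{\ell_j,r_{K+1-j}\}$ for $j\in[K]$ and the short pairs on the matched leaves. All costs are zero.

Conversely, suppose that all costs are zero. The sum of all heights is $K(K+1)+\sum b_i+2m$. This equals the sum, over all pairs, of the ideal distance plus one. Hence every pair has one member on each side.

A long pair with left height $j$ has right height $K+1-j$. One of these heights is at least $Z+2$, and so belongs to a unique vertex of its side. Thus different long pairs have different values of $j$. Consequently, the long pairs use each height in $[K]$ exactly once on each side. The remaining heights are the numbers $x_i+1$ on the left and $y_i+1$ on the right, so the short pairs define a numerical matching. ∎

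The three theorems combine into two dichotomies. The first ignores the directions of arcs.

**Corollary 1.** *Let $\mathcal G$ be a class of undirected graphs closed under taking subgraphs. Consider games whose preference graph has its underlying graph in $\mathcal G$. Deciding envy-freeness is polynomial if the graphs in $\mathcal G$ have boundedly many edges, and NP-hard otherwise.*

*Proof.* In the first case, apply Theorem 1. In the second, either the degrees or the matching numbers in $\mathcal G$ are unbounded. So $\mathcal G$ contains all stars or all matchings, and Theorem 2 or Theorem 3 applies. ∎

**Corollary 2.** *Fix $c,k,\Delta^+,\Delta^-\in\{1,2,\dots\}\cup\{\infty\}$. Consider games with at most $c$ caring agents, at most $k$ watched agents, out-degrees at most $\Delta^+$, and in-degrees at most $\Delta^-$. Deciding envy-freeness is polynomial if $c=1$, or $k<\infty$, or $c\Delta^+<\infty$. It is NP-complete otherwise.*

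*Proof.* If $c=1$, an allocation that minimizes the cost of the caring agent is envy-free, so the answer is always yes. In the other two listed cases, Theorem 1 applies. Otherwise $k=\infty$ and $c\ge2$, and either $c=\infty$ or $\Delta^+=\infty$. Apply Theorem 3 or Theorem 2, respectively. In both constructions, all in-degrees are at most one. ∎

### 3.2 "At Least" Distances

Next, we show that "at least" distances do not make envy-freeness tractable.

**Theorem 4.** *Under "at least" distances, it is NP-complete to decide whether a game admits an envy-free allocation, even if the topology is a path and the preferences are symmetric.*

*Proof.* We reduce from Hamiltonian Path on a graph $H$ with $n\ge3$ vertices. The topology is the path $1,\dots,n+4$. There is one *vertex agent* for each vertex of $H$, and there are four further agents $w,u_1,u_2,u_3$. Two vertex agents want distance at least two from each other if they are non-adjacent in $H$. Agent $w$ and each $u_i$ want distance at least $n+1$ from each other.

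Given a Hamiltonian path, place $w$ first, then the vertex agents in the order of that path, and then $u_1,u_2,u_3$. All costs are zero.

Conversely, consider an envy-free allocation. The agents $u_i$ do not envy one another, so their costs are equal. Equal positive costs would put all three at the same distance from $w$, which is impossible on a path. Hence three vertices are at distance at least $n+1$ from $w$. As $n\ge3$, this forces $w$ to one end and the agents $u_i$ to the last three vertices at the other end.

Any vertex agent obtains cost zero by swapping with the outermost $u_i$. So all vertex agents have cost zero, and their order is a Hamiltonian path of $H$. ∎

## 4 Jump and Swap Stability

### 4.1 Almost Acyclic Preferences

We return to the question from the introduction. The following construction uses ideal distances larger than the diameter, for which exact and "at least" costs coincide.

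**Theorem 5.** *Under exact distances and under "at least" distances, it is NP-complete to decide whether a game admits a jump stable allocation. This holds even if the topology is a path, every relationship set has size at most three, and deleting one arc makes the preference graph acyclic.*

*Proof.* We are given a Boolean circuit consisting of NOT gates and NAND gates with two distinct inputs. It is NP-complete to decide whether some assignment makes its output false.

Create an agent for every input and every gate, and a reference agent $\bot$. Let $o$ be the agent of the output gate. The relationship sets are as follows.

- Each input agent, and also $\bot$, cares about one new indifferent agent of its own.
- A NOT gate with input $a$ has relationship set $\{a\}$.
- A NAND gate with inputs $a,b$ has relationship set $\{a,b,\bot\}$.
- Three more agents have $M_{p_1}=\{p_2,o,\bot\}$, $M_{p_2}=\{p_3\}$, and $M_{p_3}=\{p_1\}$.

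Deleting $(p_3,p_1)$ leaves an acyclic graph. Let $N$ be the number of agents. The topology is a path on $L>6N$ vertices, say $L=6N+1$, and all ideal distances equal $L$.

A caring agent $a$ thus wants a position $x$ that maximizes $f_a(x)=\sum_{b\in M_a}|x-\pi(b)|$. Since $|M_a|$ is odd, $f_a$ strictly decreases up to the median of $\pi(M_a)$ and strictly increases afterward. Call the first $N$ and the last $N$ vertices the two *zones*.

**Claim 2.** *In a jump stable allocation, every caring agent $a$ lies in a zone. If all of $M_a$ lies in the zones, then a majority of $M_a$ lies in the zone opposite to $a$.*

*Proof.* A zone that does not contain $a$ has an empty vertex. If $a$ is in neither zone, it gains by jumping away from the median into a zone.

For the second part, suppose that a majority of $M_a$ shares the zone of $a$, and let $a$ jump to the other zone. If $|M_a|=3$, then $f_a$ rises from less than $L+2N$ to more than $2(L-2N)$. If $|M_a|=1$, it rises from less than $N$ to more than $L-2N$. Both are gains, as $L>6N$. ◀

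Given a jump stable allocation, call a caring agent *false* if it is in the zone of $\bot$, and *true* otherwise. By Claim 2, every gate agent has the value computed by its gate. Furthermore, $p_2=\neg p_3=p_1$ and $p_1=\neg(p_2\wedge o)$. Hence $o$ is false.

Conversely, take an assignment with false output, and give every input and gate agent its value. Declare $p_1,p_2$ true and $p_3,\bot$ false. Give each indifferent agent the value opposite to that of the agent watching it. Pack the false agents at the left end and the true agents at the right end.

For every caring agent $a$, the median of $\pi(M_a)$ lies in the opposite block. All empty vertices lie between $a$ and this median, so every jump decreases $f_a$. ∎

Swap stability needs a different idea, because a dissatisfied agent must find a willing partner. We create an agent who is willing to swap with every agent that encodes the instance.

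**Theorem 6.** *It is NP-complete to decide whether a game admits a swap stable allocation, even if the topology is a path and deleting one arc makes the preference graph acyclic.*

*Proof.* Take a 3-SAT formula whose $m$ clauses each contain three distinct variables. Add one new variable positively to every clause, and call the resulting variables $x_1,\dots,x_n$. The original formula is satisfiable exactly if some assignment makes at least two of the four literals in every clause true.

Let $N=2n+m$. The topology is the path on the integers $-(N+1),\dots,N+1$, which has $L=2N+3$ vertices. The game is full, with the following agents.

- Agent $\alpha$ wants distance $L$ from $\beta$, and $\beta$ wants distance one from $\alpha$.
- Each of $N+1$ *extras* wants distance one from $\beta$ and distance $L$ from $\alpha$.
- For $i\in[n]$, the two *literal agents* $x_i,\neg x_i$ want distance $N+1-i$ from $\alpha$.
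- Each clause has a *clause agent*. For every literal $\ell$ in the clause, it wants distance one from $\ell$ and distance $L$ from $\neg\ell$.

We call the $N$ literal and clause agents *formula agents*. Deleting $(\alpha,\beta)$ leaves an acyclic preference graph.

**Claim 3.** *Up to reflection, every swap stable allocation has $\beta$ at $0$, $\alpha$ at $N+1$, and the formula agents on $1,\dots,N$.*

*Proof.* Let $\delta$ be the distance between $\alpha$ and $\beta$. If an extra is farther than $\delta$ from $\beta$, then it and $\alpha$ envy each other. If an extra is closer than $\delta$ to $\alpha$, then it and $\beta$ envy each other.

Hence all extras are within distance $\delta$ of $\beta$, on the side away from $\alpha$. This gives $\delta\ge N+1$. The $\delta-1$ vertices between $\alpha$ and $\beta$ hold formula agents, so $\delta=N+1$. The claim follows. ◀

In such an allocation, $\beta$ envies every formula agent. Stability therefore requires that no formula agent gains by moving to $0$.

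A literal agent of $x_i$ has cost $|r-i|$ at position $r\in\{0,\dots,N\}$. It does not envy $\beta$ exactly if $r\le2i$. By induction on $i$, the two literal agents of $x_i$ occupy $2i-1$ and $2i$. Thus
$$s_\ell=\pi(\ell)-\pi(\neg\ell)\in\{-1,1\}$$
for every literal $\ell$. We regard $\ell$ as true if $s_\ell=1$.

The clause agents occupy the positions above $2n$. At any such position, the agent of a clause $C$ has cost $\sum_{\ell\in C}(L-1-s_\ell)$. At position $0$, its cost is $\sum_{\ell\in C}(L-1+s_\ell)$. It does not envy $\beta$ exactly if $\sum_{\ell\in C}s_\ell\ge0$, that is, if at least two literals of $C$ are true. So a swap stable allocation yields a suitable assignment.

Conversely, take a suitable assignment and use the layout of Claim 3. Put the true literal of $x_i$ at $2i$ and the false one at $2i-1$. We check all pairs.

- Agent $\alpha$ envies nobody, since no vertex is farther from $\beta$.
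- Agent $\beta$ envies no extra. By the calculations above, no formula agent envies $\beta$.
- Each extra has cost $L-1-(N+1)$. By the triangle inequality, this is the minimum possible while $\alpha$ and $\beta$ stay in place.
- Of two formula agents, the one at the lower position does not envy the other. Indeed, a literal agent of $x_i$ is at a position $r\ge i$ and loses by moving up. A clause agent has the same cost at all clause positions.

Hence the allocation is swap stable. ∎

### 4.2 Almost Symmetric Preferences

Call preferences *almost symmetric* if changing a single value $d_a(b)$ makes them symmetric.

**Theorem 7.** *It is NP-complete to decide whether a game admits a jump stable allocation, even if the preferences are almost symmetric and the topology has diameter two.*

*Proof.* We reduce from Hamiltonian Path on a graph $H$ with $n\ge2$ vertices. The topology contains a path $v_1,\dots,v_n$ and a vertex $z$ adjacent to all of it. It also contains a complete multipartite graph with parts $Q_1,\dots,Q_n$, each of size $n+3$. We join $v_i$ to all of $Q_i$. The diameter is two.

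There is a vertex agent for each vertex of $H$. Two vertex agents want distance two from each other if they are non-adjacent in $H$. Two further agents care only about each other, with $d_\alpha(\beta)=2$ and $d_\beta(\alpha)=1$. As there are $n+2$ agents, every $Q_i$ always has an empty vertex.

Given a Hamiltonian path, lay it out on $v_1,\dots,v_n$. Put $\alpha$ on $z$ and $\beta$ in $Q_1$. Only $\beta$ has positive cost, and it cannot gain because $\alpha$ has no empty neighbor.

Conversely, consider a jump stable allocation. Every vertex is non-adjacent to all of some $Q_i$, so $\alpha$ can always jump to distance two from $\beta$. Hence $\alpha$ and $\beta$ are not adjacent. It follows that $\alpha$ has no empty neighbor, or else $\beta$ would jump there.

Every vertex except $z$ is adjacent to all of some $Q_i$. So $\alpha$ is on $z$, and the vertex agents fill $v_1,\dots,v_n$. The agent on $v_i$ can obtain cost zero by jumping into $Q_i$. Thus all vertex agents have cost zero, and their order is a Hamiltonian path. ∎

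For swap stability, we show that the existence guarantee is lost.

**Proposition 1.** *There is a game with almost symmetric preferences on the cycle with eight vertices that has no swap stable allocation.*

*Proof.* The agents are $\alpha$, $\beta$, and six extras. Each extra and $\alpha$ want distance three from each other. Each extra and $\beta$ want distance two from each other. Finally, $d_\alpha(\beta)=4$ and $d_\beta(\alpha)=1$.

Let $\delta$ be the distance between $\alpha$ and $\beta$. Since the cycle is full, the costs of $\alpha$ and $\beta$ are, up to additive constants,
$$|4-\delta|-|3-\delta|\qquad\text{and}\qquad|1-\delta|-|2-\delta|.$$

If $\delta=1$, then $\alpha$ gains by swapping with the extra opposite $\beta$. That extra gains too, as its term for $\beta$ drops from two to one. If $\delta\ge2$, then $\beta$ gains by swapping with an extra adjacent to $\alpha$. That extra's term for $\alpha$ drops from two to at most one. ∎

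### 4.3 Swap Stability under One-Sided Distances

Under "at least" distances, agents can only repel each other, so a chase seems impossible. However, in a full game an agent who avoids everybody *except* $\alpha$ is in effect attracted to $\alpha$. We build the following game around this observation.

Let $R\ge1$, and let $H$ be a graph with at most $2R$ vertices. Put $W=R(R+1)$ and $B=8R+2W+1$. The topology is a path or a cycle on
$$L\ge(2R+1)(B+2R+2)$$
vertices. The game is full and uses "at least" distances. Its agents are the following.

- There is a *vertex agent* for each vertex of $H$. It wants distance at least two from its non-neighbors in $H$.
- Agent $\alpha$ wants distance at least $R+1$ from each admirer.
- Each of $B$ *admirers* wants distance at least $R+1$ from all other agents except $\alpha$.
- The remaining agents are *extras*. Each wants distance at least $R+1$ from every other extra, and at least $L$ from $\alpha$.

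Two distinct vertices are *close* if their distance is at most $R$. A vertex is *inner* if $2R$ vertices are close to it. At most $2R$ vertices are not inner.

For an admirer or an extra, call the sum of its terms with ideal distance $R+1$ its *crowding cost*. This is at most $2(1+\dots+R)=W$. Equality holds exactly if the agent is on an inner vertex and every close vertex holds an agent who contributes such a term.

**Lemma 1.**

*(a) In every swap stable allocation, each vertex close to $\alpha$ holds a vertex agent of cost zero.*

*(b) Suppose that $\alpha$ and the vertex agents are placed so that the vertex agents have cost zero and occupy exactly the vertices close to $\alpha$. Then the placement extends to a swap stable allocation.*

*Proof.* (a) There are at most $B+2R+1$ agents other than extras. At most $(2R+1)(B+2R+1)$ vertices are within distance $R$ of them. By the choice of $L$, some extra $e$ is on an inner vertex and is close only to extras. Its crowding cost is $W$.

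Suppose that an admirer is close to $\alpha$, and swap $\alpha$ with $e$. The cost of $\alpha$ drops to zero. The crowding cost of $e$ drops below $W$, while its term for $\alpha$ is unchanged. Both gain, so no admirer is close to $\alpha$.

Next, at most $2(R+W)$ admirers are within distance $R+W$ of $\alpha$. At most $4R$ are adjacent to a vertex agent, and at most $2R$ are on vertices that are not inner. Since $B>8R+2W$, some admirer $\beta$ is in none of these groups. Its cost is $W$, so it envies every agent close to $\alpha$.

An extra close to $\alpha$ would envy $\beta$ in return. After the swap, its term for $\alpha$ falls by more than $W$, while its crowding cost rises by at most $W$. A vertex agent of positive cost would also envy $\beta$, since the swap gives it cost zero. This proves (a).

(b) Allocate the admirers and extras to the remaining vertices so as to minimize
$$\Phi=\sum_{\{e,e'\}}\bigl(R+1-\operatorname{dist}(\pi(e),\pi(e'))\bigr)^+ +\sum_e\bigl(L-\operatorname{dist}(\pi(e),\pi(\alpha))\bigr).$$
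The sums range over unordered pairs of extras and over extras, respectively.

Agent $\alpha$ and the vertex agents have cost zero, so they envy nobody. Swapping an extra with an admirer changes $\Phi$ by exactly the change in that extra's cost. By minimality, the extra does not gain. Swapping two extras, or two admirers, exchanges their costs, so they cannot both gain. ∎

**Theorem 8.** *Under "at least" distances, it is NP-complete to decide whether a game admits a swap stable allocation, even if the topology is a path.*

*Proof.* Let $H$ be an instance of Hamiltonian Path with $R$ vertices. Use the construction on a path with the smallest permitted $L$, which is polynomial in $R$.

If $H$ has a Hamiltonian path, put $\alpha$ at an end and lay the Hamiltonian path out next to it. Lemma 1(b) gives a swap stable allocation.

Conversely, consider a swap stable allocation. More than $R$ vertices are close to $\alpha$ unless it is at an end. By Lemma 1(a), it is at an end, and the vertex agents fill the next $R$ vertices with cost zero. Their order is a Hamiltonian path. ∎

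In particular, we obtain explicit counterexamples to existence on paths.

**Corollary 3.** *Under "at least" distances, every path with at least 19 vertices carries a three-agent game with no jump stable allocation. Every path with at least 51 vertices carries a full game with no swap stable allocation.*

*Proof.* For the first statement, let the preference graph be a directed triangle with all ideal distances equal to $|V|$. The proof of Claim 2 applies with $N=3$. It would place each agent in the zone opposite to its successor, which is impossible.

For the second statement, use the construction with $R=1$ and no vertex agents. Then $B=13$, and any $L\ge51$ is permitted. The conclusion of Lemma 1(a) cannot hold. ∎

On a full cycle, the construction transfers to the other one-sided variant.

**Theorem 9.** *Under "at most" distances, it is NP-complete to decide whether a game admits a swap stable allocation, even if the topology is a cycle.*

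*Proof.* Let $H_0$ be an instance of Hamiltonian Path with $R$ vertices. Let $H$ be its disjoint union with a clique on $R$ vertices. Use the construction on a cycle with the smallest permitted $L$.

The vertices close to $\alpha$ form two non-adjacent segments of $R$ vertices each. By Lemma 1, a swap stable allocation exists exactly if $H$ can be partitioned into two paths on $R$ vertices. This happens exactly if $H_0$ has a Hamiltonian path.

Now add every missing arc to the preference graph, with ideal distance one. This changes no "at least" cost. Then reinterpret all ideal distances as "at most" distances. We have
$$(\delta-d)^+=(d-\delta)^+ +\delta-d.$$
On a full cycle, the sum of the distances from an agent to all others is independent of the allocation. So each agent's cost changes by a constant, and the swap stable allocations stay the same. ∎

## 5 Discussion

Among the tractable preference classes of [8], the in-star case belongs to a much larger tractable family. The guarantees for out-stars, acyclic preferences, and symmetric preferences can each be broken by a single change. We close with the questions we could not resolve.

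**"At most" distances on paths.** We have settled only the "at least" half of the existence question on paths.

> **Open Problem 1** (from [8]). Under "at most" distances, does every game on a path admit a jump stable allocation? Does it admit a swap stable one?

By Theorem 9, a positive answer for swaps must use the ends of the path. A positive answer for jumps must use the equal edge lengths. Indeed, take locations $0,1,10,11$ on a line and three agents in a directed triangle, each wanting distance at most one from the next. Some agent is always at distance one from the empty location, and its predecessor gains by jumping there.

**Finer classifications.** Corollary 1 ignores directions. For subgraph-closed classes of *directed* preference graphs, the basic case our results leave open is an out-star together with one disjoint arc. We also do not know the complexity of swap stability under almost symmetric preferences, for which Proposition 1 shows only non-existence.
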